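# Counting cuts in L-shaped algorithms with dynamic aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

We simplify the analysis, due to Biel and Johansson, of L-shaped algorithms with dynamic cut aggregation. Their convergence theorem states that an optimal solution is reached in finitely many iterations, however the cuts are partitioned. We prove it at full strength in a few lines. One inequality, which compares the cuts that an iterate satisfies with those it violates, then bounds the number of iterations for both static and dynamic aggregation. Their two explicit worst-case bounds cannot be proved as printed, because both are false, and we give a counterexample. Under the facet estimate on which those bounds rest, our inequality returns the static bound exactly, and the dynamic bound with the $N$th Bell number replaced by $2^{N-1}$. The counterexample also shows that our inequality is asymptotically tight.

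## 1 Introduction

Two-stage stochastic programs describe decisions that must be taken before uncertain data are revealed [2]. They are commonly solved by the L-shaped algorithm [3], a form of Benders decomposition [4], which approximates the expected second-stage cost from below by cutting planes. The cuts from the $N$ scenarios may be summed into one, as in [3], or kept apart, as in the multi-cut method [5].

Biel and Johansson [1] let the cuts be summed over any partition of the scenarios, chosen anew in each iteration. They prove that this freedom does not affect finite convergence [1, Theorem 4.1]. They also state worst-case iteration bounds for fixed partitions [1, Theorem 2.2] and for varying ones [1, Theorem 4.2]. The three results have separate proofs, based on the facets of the second-stage cost and, for the last, on a count of all partitions.

In this work, two observations replace those arguments. An iterate satisfies every cut added before it. If its optimality gap is positive, it also violates a cut in every partition, including the partitions that the algorithm does not use. These facts give the full convergence theorem and an unconditional iteration bound. We do not obtain the two bounds of [1] in their printed form. We disprove them and prove corrected versions.

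Section 2 fixes the algorithm, and Section 3 reviews the earlier analyses. The convergence and complexity results are in Section 4, and the counterexample is in Section 5. Section 6 concludes. The proofs are collected in Appendix A.

## 2 Cut aggregation in L-shaped algorithms

Write $[N]=\{1,\dots,N\}$, and $v(S)=\sum_{s\in S}v_s$ for a vector $v$ and $S\subseteq[N]$. The problem is

$$
\operatorname*{minimize}_{x\in X}\quad c^Tx+Q(x),\qquad Q(x)=\sum_{s=1}^N\pi_sQ_s(x), \tag{1}
$$

where $X\subseteq\mathbb R^n$ is a polyhedron, the $\pi_s$ are the scenario probabilities, and

$$
Q_s(x)=\min\{q_s^Ty \mid Wy=h_s-T_sx,\ y\ge0\}.
$$

A point $x\in X$ is *feasible* if all $N$ subproblems are feasible at $x$. We assume that (1) has an optimal solution.

### 2.1 The L-shaped algorithm

At a feasible point $x^k$, subproblem $s$ returns an optimal dual solution $\lambda_s^k$. It belongs to the finite set $\bar\Lambda_s$ of extreme points, or basic solutions, of $\{\lambda\mid W^T\lambda\le q_s\}$. Put $\ell_s^k(x)=\pi_s(\lambda_s^k)^T(h_s-T_sx)$. Linear programming duality gives

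$$
\ell_s^k(x)\le\pi_sQ_s(x)\ \text{ for all feasible }x,\qquad \ell_s^k(x^k)=\pi_sQ_s(x^k). \tag{2}
$$

An infeasible subproblem instead returns a *feasibility cut* $\sigma^T(h_s-T_sx)\le0$. Here $W^T\sigma\le0$, and $\sigma$ is one of the finitely many basic dual solutions of the phase-one problem [3]. This cut is violated at the current point and holds at every feasible point.

### 2.2 The aggregated L-shaped algorithm

An *aggregate* is a nonempty set $S\subseteq[N]$. Its *optimality cut* in iteration $k$ is

$$
C_k(S):\qquad \theta(S)\ \ge\ \sum_{s\in S}\ell_s^k(x).
$$

The *master problem* minimizes $c^Tx+\theta([N])$ over $x\in X$ and $\theta\in\mathbb R^N$, subject to the cuts added so far. Starting from any point of $X$, iteration $k=1,2,\dots$ of the algorithm in [1] is as follows.

1. While a subproblem is infeasible at the current point, add its feasibility cut and re-solve the master. Call the resulting point $(x^k,\theta^k)$.
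2. Choose a partition $\mathcal S^k$ of $[N]$ into aggregates. Add those cuts $C_k(S)$, $S\in\mathcal S^k$, that $(x^k,\theta^k)$ violates. If there are none, stop.
3. Re-solve the master.

As usual, $\theta$ is left out of the master until the first optimality cuts arrive, and $\theta_s^1=-\infty$. Thus iteration 1 adds all of its $A_0=|\mathcal S^1|$ cuts.

For the algorithm to be defined, each master must have an optimal solution. This is automatic if $X$ is bounded. Any optimal solution may be used, and $\mathcal S^k$ may depend on the entire history. The aggregation is *static* if $\mathcal S^k$ is the same for all $k$, and *dynamic* in general.

## 3 Review of convergence and complexity results

### 3.1 Finite convergence

The principle that a method which draws new cuts from a finite supply must stop goes back to [3, 4]. Several methods change the partition in a prescribed direction. Trukhanov, Ntaimo and Schaefer [6] coarsen it, while Ramírez-Pico, Ljubić and Moreno [7] refine it using dual information. Hewitt, Maggioni and Spinelli [8] work along a chain of refinements.

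Arbitrary sequences of partitions are treated in [1], which is the closest earlier work. The proof there shows that the aggregates together support a facet of $Q$, and argues that each nonterminal iteration brings new dual multipliers. That step has to be read with the aggregate attached to the multipliers, since the same multipliers can recur exponentially often (Section 5). Our convergence proof applies the classical principle directly to the inequalities. The step of summing cuts over a partition also appears in [1] and [7].

### 3.2 Worst-case bounds

The *slope number* $b$ is the largest number of different slopes of any $Q_s$ in a coordinate direction [5]. Extending bounds of Birge and Louveaux [5], the paper [1] states the iteration bound

$$
1+\sum_{S\in\mathcal S}[1+|S|(b-1)]^m-|\mathcal S| \tag{3}
$$

for a static partition $\mathcal S$, and the bound

$$
2+\sum_{a=1}^N\binom Na[1+a(b-1)]^m-B_N-A_0 \tag{4}
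$$

for dynamic aggregation. Here $B_N$ is the Bell number, which counts the partitions of $[N]$. The letter $m$ is used in [1] for both the column and the row dimension of $W$. Our counterexample covers both readings.

Bounds of a different kind, for approximate solutions by regularized L-shaped methods, are given in [9].

## 4 Dynamic cut aggregation

### 4.1 Convergence

The following is [1, Theorem 4.1].

**Theorem 4.1.** *For every sequence of partitions, the algorithm stops after finitely many master solves, and its last iterate is an optimal solution of (1).*

*Proof.* See Appendix A. ∎

### 4.2 Complexity

Let $K$ be the last iteration with a positive gap $Q(x^k)-\theta^k([N])$. The proof of Theorem 4.1 shows that iteration $K$ adds a cut and that $x^{K+1}$ is optimal. So $K$ iterations suffice to obtain an optimal solution. As in [1], the master solves caused by feasibility cuts are not counted.

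**Definition 1.** The *cut number* $M_S$ of an aggregate $S$ is the number of different optimality cuts that the subproblems can produce for $S$ at feasible points.

Clearly $1\le M_S\le\prod_{s\in S}|\bar\Lambda_s|$.

**Theorem 4.2.** *Let $\mathcal F$ be a family of aggregates that includes all those used by the algorithm. Suppose that $\nu\ge1$ partitions of $[N]$ can be formed from $\mathcal F$, no two of which share an aggregate. Then*

$$
K\ \le\ 2+\sum_{S\in\mathcal F}M_S-\nu-A_0. \tag{5}
$$

*Proof.* See Appendix A. ∎

For a static partition $\mathcal S$, take $\mathcal F=\mathcal S$, $\nu=1$ and $A_0=|\mathcal S|$. For dynamic aggregation, let $\mathcal F$ contain all aggregates, and use the partition $\{[N]\}$ together with the complementary pairs $\{S,[N]\setminus S\}$. These share no aggregate, and there are $2^{N-1}$ of them in all.

The proofs of (3) and (4) in [1] both rest on the facet estimate

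$$
M_S\le[1+|S|(b-1)]^m. \tag{6}
$$

This estimate is false in general (Section 5). Where it holds, we can substitute it in (5).

**Corollary 4.3.** *Static and dynamic aggregation satisfy, respectively,*

$$
K\le1+\sum_{S\in\mathcal S}M_S-|\mathcal S|
\qquad\text{and}\qquad
K\le2+\sum_{\emptyset\ne S\subseteq[N]}M_S-2^{N-1}-A_0. \tag{7}
$$

*If (6) holds for every aggregate, then (3) is valid, and (4) is valid with $B_N$ replaced by $2^{N-1}$.*

The replacement cannot be avoided, even when (6) holds. Take $W=(1,-1)$ and $q_s=(1,-1)^T$. Then each subproblem has just one dual solution, so $b=1$ and $M_S=1$. For $N=5$, expression (4) equals $2+31-52-A_0$, which is negative.

The argument in [1] reserves one undiscovered facet for each of the $B_N$ partitions. However, partitions with a common aggregate may reserve the same facet. Theorem 4.2 avoids this double count.

### 4.3 Polynomial cut numbers

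An estimate of the same shape as (6) does hold if the subproblems break ties consistently. We obtain it by counting the regions of a hyperplane arrangement, a familiar device for recourse problems (see, for example, [10]).

**Proposition 4.4.** *Suppose that $|\bar\Lambda_s|\le D$ for all $s$, and that each subproblem returns the first optimal element of $\bar\Lambda_s$ in a fixed order. Let $d$ be the rank of the matrix obtained by stacking $T_1,\dots,T_N$. Then*

$$
M_S\le\left[1+|S|\binom D2\right]^d.
$$

*Proof.* See Appendix A. ∎

Under this tie-breaking rule, the last assertion of Corollary 4.3 therefore holds with $1+\binom D2$ in place of $b$ and $d$ in place of $m$. Always $d\le n$. If all the $T_s$ coincide, then $d$ is also at most the row dimension of $W$.

## 5 A worst-case example

Consider $N$ equally likely scenarios and the problem

$$
\begin{aligned}
\operatorname*{minimize}_{z,\,x}\quad& z+\frac1N\sum_{s=1}^NQ_s(x)\\
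\text{s.t.}\quad&0\le z\le1,\qquad -N^2\le x_s\le1\quad(s\in[N]),
\end{aligned} \tag{8}
$$

where

$$
Q_s(x)=\min\{Ny_1\mid y_1-y_2=x_s,\ y\ge0\}=N\max(0,x_s).
$$

A translation and slack variables put the first stage in the standard form used in [1]. The optimal value is $0$, the slope number is $b=2$, and $m\le2$ under either reading.

The optimality cuts are $\theta(S)\ge x(P)$, where $P$ is the set of scenarios in $S$ that return the dual solution $N$ rather than $0$. Hence $M_S=2^{|S|}$, which violates (6) for large $|S|$.

**Theorem 5.1.** *On problem (8), there is a run with dynamic aggregation and $A_0=1$ whose first $3^N-2^N+1$ iterates are all nonoptimal. There is also a single-cut run whose first $2^N$ iterates are all nonoptimal.*

*Proof.* See Appendix A. ∎

Take $N=7$, so that $B_N=877$. The bound (4) is at most $2+2815-877-1=1939$, but the dynamic run has $2060$ nonoptimal iterates. The bound (3) for $\mathcal S=\{[N]\}$ is at most $64$, but the single-cut run has $128$. So both bounds are false, and so is the single-cut bound as quoted in [1, Theorem 2.1]. For large $N$, the dynamic run exceeds (4) even with $B_N$ deleted, since the remaining terms are $O(N^22^N)$.

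On this example $\sum_SM_S=3^N-1$. By (7) and Theorem 5.1, the worst case over dynamic runs with $A_0=1$ satisfies

$$
3^N-2^N+1\ \le\ \max K\ \le\ 3^N-2^{N-1}.
$$

The dynamic bound in (7) is thus asymptotically tight, and its term $2^{N-1}$ cannot be raised to $2^N$.

The runs exploit ties among the optimal solutions of the master, which the bounds in [1] do not exclude. The same idea is used in the classical example of exponential behavior of Kelley's method [11, Section 3.3.2].

## 6 Discussion and conclusion

### 6.1 Discussion

For convergence, the underlying principle is classical, and the simplification is that neither the facets of $Q$ nor a separate argument for feasibility cuts is needed. For complexity, the gain is larger. One inequality replaces two worst-case enumerations, and pairing each set with its complement replaces the Stirling and Bell numbers. The geometry of the problem enters only through the cut numbers, which can be estimated separately.

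### 6.2 Conclusion

We have proved the convergence theorem of [1] at full strength, and bounded the iterations of static and dynamic aggregation by a single count. The printed bounds (3) and (4) are false, and Corollary 4.3 gives valid replacements. We have not determined the best possible correction term in the dynamic bound (7), which lies between $2^{N-1}$ and $2^N-1$.

## A Proofs

**Proof of Theorem 4.1.** A cut is added only if the current point violates it, and that point satisfies all earlier cuts. So no cut is added twice. There are finitely many cuts of either kind, and every re-solve follows the addition of one. Hence the algorithm stops, say in iteration $k$.

Then $(x^k,\theta^k)$ satisfies $C_k(S)$ for all $S\in\mathcal S^k$. Summing these cuts and using (2) gives $Q(x^k)\le\theta^k([N])$. For any feasible $x$, the choice $\theta_s=\pi_sQ_s(x)$ satisfies every cut. Since $(x^k,\theta^k)$ solves the master,

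$$
c^Tx^k+Q(x^k)\ \le\ c^Tx^k+\theta^k([N])\ \le\ c^Tx+Q(x). \qquad\blacksquare
$$

**Proof of Theorem 4.2.** The aggregates in $\mathcal F$ have $M=\sum_{S\in\mathcal F}M_S$ cuts in total. Suppose first that $K\ge2$.

The point $(x^K,\theta^K)$ *satisfies* the cuts added in iterations $1,\dots,K-1$. These are distinct, and there are at least $A_0+K-2$ of them.

By (2), the cuts $C_K(S)$ of any partition sum, at this point, to the false inequality $\theta^K([N])\ge Q(x^K)$. So the point *violates* a cut in each of the $\nu$ partitions. These $\nu$ cuts are distinct, because their aggregates are. Therefore

$$
(A_0+K-2)+\nu\ \le\ M,
$$

which is (5).

If $K=1$, at least $\nu-1$ of the partitions differ from $\mathcal S^1$, and each of them contains an aggregate outside $\mathcal S^1$. Thus $A_0+\nu-1\le|\mathcal F|\le M$, which is the same inequality. ∎

**Proof of Proposition 4.4.** We use the classical fact that $H$ hyperplanes divide $\mathbb R^d$ into at most $\sum_{i=0}^d\binom Hi\le(1+H)^d$ open regions [12].

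The dual solution returned in scenario $s$ is determined by the tests

$$
(\lambda-\lambda')^T(h_s-T_sx)\ge0,\qquad \lambda\text{ preceding }\lambda'\text{ in }\bar\Lambda_s.
$$

The cut of $S$ is therefore determined by at most $H=|S|\binom D2$ tests $g\ge0$. Each $g$ is an affine function of $(T_1x,\dots,T_Nx)$, which lies in a space of dimension $d$.

Pick one point for each pattern of outcomes that occurs. For small $\varepsilon>0$, the function $g+\varepsilon$ is positive at the chosen points that pass the test, and negative at the others. The chosen points thus lie in different open regions of the arrangement of hyperplanes $g+\varepsilon=0$, where constant functions $g$ are omitted. Hence there are at most $(1+H)^d$ patterns. ∎

**Proof of Theorem 5.1.** Start at $z=1$, $x=(-1,\dots,-1)$, which has objective value $1$, and use the partition $\{[N]\}$. This adds the cut $\theta([N])\ge0$. From then on, any point that is feasible in the master and has $z=0$ and $\theta([N])=0$ is optimal in the master.

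List the $3^N-2^N$ pairs $(P,S)$ with $\emptyset\ne P\subseteq S\subseteq[N]$ by decreasing $|P|$, and for equal $|P|$ by increasing $|S|$. We show by induction that successive iterations can add exactly the cuts $\theta(S)\ge x(P)$, one at a time, in this order.

For the current pair, put $p=|P|$ and $r=|S\setminus P|$. Take $z=0$ and

$$
(x_s,\theta_s)=
\begin{cases}
(1,\ r), & s\in P,\\
(-N^2,\ -p), & s\in S\setminus P,\\
(-N^2,\ 0), & s\notin S.
\end{cases}
$$

Then $\theta([N])=\theta(S)=0$. This point satisfies the cut of every earlier pair $(P',S')$:

- If $P'\ne P$, then $P'$ has an element outside $P$, because $|P'|\ge p$. Since $p(r+1)\le N^2$, we get $x(P')\le p-N^2\le-pr\le\theta(S')$.
- If $P'=P$, then $S'\ne S$ and $|S'|\le|S|$, so $S'$ omits an element of $S\setminus P$. Hence $\theta(S')\ge pr-p(r-1)=p=x(P')$.

The point is therefore an optimal solution of the master. Its objective value in (8) is $p\ge1$, so it is not optimal for (8).

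Choose the partition $\{S,[N]\setminus S\}$, omitting the second set if it is empty. The dual solutions are unique, and equal $N$ exactly on $P$. The cut of $S$ is $\theta(S)\ge x(P)$, which is violated because $0<p$. The cut of the complement is $\theta([N]\setminus S)\ge0$, which is satisfied. So exactly the listed cut is added, and the induction is complete. Counting the starting point, there are $3^N-2^N+1$ nonoptimal iterates.

Keeping only the $2^N-1$ pairs with $S=[N]$ gives, by the same verification, a single-cut run with $2^N$ nonoptimal iterates. ∎
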